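# The Life Span of Generalization for Langevin Algorithms under a Population Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast long-time generalization bounds for stochastic gradient Langevin dynamics (SGLD) typically require the dynamics to mix on every training set. We show that one Poincaré inequality, for the Gibbs measure of the *population* loss, is enough. Let $\lambda$ be its spectral gap, $\sigma$ the size of the gradient noise, $\beta$ the inverse temperature, and $\kappa=\beta\sigma^2/\lambda$. For a step size independent of the number of samples $n$, and $n$ above an explicit threshold, the generalization error after a burn-in is at most $C\sigma^2/(\lambda n)$ with $C$ universal. It also has an expansion to every order in $1/n$. These statements hold until time $\exp(cn/\kappa)/\lambda$. This life span is sharp: for a convex population loss, SGLD can overfit with high probability at time $\exp(Cn/\kappa)/\lambda$. Under a population log-Sobolev inequality the life span is infinite once $n\ge C\kappa\log\kappa$, in any dimension, and this threshold is optimal up to the logarithm. The proof is a backward error analysis in which the sample size takes the place of the step size.

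## 1 Introduction

Fix a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ and a data distribution $\mathcal D$ on $\mathcal Z$. Given a training set $\mathbf z=(z_1,\dots,z_n)\sim\mathcal D^n$, the population and empirical losses are
$$F(x):=\mathbb E_{z\sim\mathcal D}f(x,z),\qquad F_{\mathbf z}(x):=\frac1n\sum_{i=1}^nf(x,z_i).$$
We study the SGLD iteration
$$X_{k+1}=X_k-\eta\nabla F_{\zeta_k}(X_k)+\sqrt{2\eta/\beta}\,\xi_k.\tag{1.1}$$
The $\xi_k$ are independent standard Gaussian vectors. Each minibatch $\zeta_k$ consists of $b$ independent uniform draws from $\mathbf z$, and $F_\zeta$ is the average loss over $\zeta$. The quantity of interest is the expected generalization error
$$\operatorname{gen}_k:=\mathbb E\,[F(X_k)-F_{\mathbf z}(X_k)].$$

The usual analysis compares $X_k$ with the empirical Gibbs measure $\rho_{\mathbf z}\propto e^{-\beta F_{\mathbf z}}$ (Raginsky et al., 2017). Li and Gazeau (2021) refined it by correcting $\rho_{\mathbf z}$ to order $\eta^N$ through a hierarchy of Poisson equations. They proved that the resulting signed measure still generalizes at rate $1/n$, and concluded that this rate is a property of Poisson equations and does not depend on the Gibbs form. They also noted that the constants depend on a Poincaré constant, which is favorable for many structured landscapes.

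This argument needs a Poincaré inequality for every empirical landscape $F_{\mathbf z}$. Structure, however, is usually a property of $F$. When $d\gg n$, the function $F_{\mathbf z}$ can have deep spurious wells even if $F$ is convex. We therefore ask whether the Poisson equation of the *population* dynamics alone forces generalization, and for how long.

To answer this, we change the small parameter in the construction of Li and Gazeau. We regard SGLD on a fixed training set as an approximation of *one-pass* SGLD, which uses fresh data at every step, with error of order $n^{-1/2}$. Correcting the stationary law of the one-pass chain order by order gives a signed measure $\pi^N_{\mathbf z}$. Only the population operator is ever inverted.

Our contributions are the following.

1. Under a population Poincaré inequality, $\pi^N_{\mathbf z}$ describes the law of $X_k$ to order $n^{-(N+1)/2}$ for a time exponential in $n/\kappa$.
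2. During that time, after a burn-in, $|\operatorname{gen}_k|\le C\sigma^2/(\lambda n)$. There is no step size bias, and the individual losses need only one derivative. We also expand $\operatorname{gen}_k$ to all orders in $1/n$.
3. The exponential life span cannot be improved. It becomes infinite under a population log-Sobolev inequality.

Section 2 states the results, Section 3 outlines the proofs, and Section 4 discusses the assumptions. Sections 5 to 7 contain the complete proofs.

### 1.1 Related Works

Stability bounds for SGLD without a mixing assumption grow with the training time (Mou et al., 2018). Time-independent bounds were obtained by Li et al. (2020), Farghly and Rebeschini (2021), Futami and Fujisawa (2023), Zhu et al. (2023), and Dadi and Cevher (2025). These works impose dissipativity or a similar condition on every individual loss. In the non-convex case their constants can be exponential in $\beta$ or $d$, however benign $F$ is. Harel et al. (2025) avoid mixing altogether and obtain the rate $\sqrt{\beta/n}$ for the continuous-time diffusion. Uniform convergence transfers the geometry of $F$ to $F_{\mathbf z}$, but needs $n\gtrsim d$ (Mei et al., 2018).

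| Paper | Source of mixing | Bound after burn-in |
|---|---|---|
| Mou et al. (2018) | none | $O(\sqrt{\beta\eta k}/n)$ |
| Li and Gazeau (2021) | every $f(\cdot,z)$ dissipative | $O(1/n+\eta^N)$, for $f\in C^{6N+2}$ |
| Zhu et al. (2023) | every $f(\cdot,z)$ dissipative | $O(1/n)$, for a Lipschitz surrogate loss |
| Harel et al. (2025) | none | $O(\sqrt{\beta/n})$, for the diffusion |
| Present work | Poincaré for $F$ only | $C\sigma^2/(\lambda n)$, while $\lambda\eta k\le e^{cn/\kappa}$ |
| Present work | log-Sobolev for $F$ only | $C\sigma^2/(\lambda n)$, for all later $k$ |

*Table 1. The notation $O(\cdot)$ hides problem-dependent constants, whereas $C$ and $c$ are universal.*

The comparison between training on reused and on fresh data was advocated empirically by Nakkiran et al. (2021). Several of our tools also have precedents.

- Perturbation series for stationary laws go back to Schweitzer (1968). Weak backward error analysis is due to Debussche and Faou (2012).
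- The exponentially long life span of deterministic backward error analysis is due to Benettin and Giorgilli (1994) and Hairer and Lubich (1997).
- Lee et al. (2022) handle an inexact drift by modifying it on a bad set and bounding the visits to that set through a $\chi^2$ estimate. We use this device in Section 5.4.
- Wibisono and Yang (2022) combine exponential moments of a drift error with a log-Sobolev inequality, as we do in Section 5.5.
- Our lower bounds assign an independent random sign to each of exponentially many regions, in the manner of Feldman (2016).

## 2 Main Results

Throughout, $C$ and $c$ are positive universal constants, and $\mu(g):=\int g\,d\mu$. Markov kernels act on functions from the left and on measures from the right.

**Assumption 2.1 (Regularity).** The loss is measurable, integrable in $z$, and $C^1$ in $x$. Moreover $F\in C^2$, and for all $x,z$,
$$\|\nabla^2F(x)\|_{\rm op}\le M,\qquad|\nabla f(x,z)-\nabla F(x)|\le\sigma.$$

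**Assumption 2.2 (Population Poincaré Inequality).** The probability measure $\rho\propto e^{-\beta F}$ exists and satisfies
$$\operatorname{Var}_\rho(g)\le\frac1{\beta\lambda}\,\rho(|\nabla g|^2).$$

Some statements use the stronger log-Sobolev inequality
$$\operatorname{Ent}_\rho(g^2)\le\frac2{\beta\lambda}\,\rho(|\nabla g|^2).\tag{2.1}$$
We set $\kappa:=\beta\sigma^2/\lambda$. Since $M$ and $\sigma$ are upper bounds, we enlarge them if necessary so that $M\ge\lambda$ and $\kappa\ge2$.

**Assumption 2.3 (Initialization and Step Size).** The point $X_0\sim\nu$ is independent of the data, and $D:=\log\|d\nu/d\rho\|_{L^2(\rho)}<\infty$. For a small universal constant $c_0$,
$$\lambda\eta\le1,\qquad\eta\Big[\beta^2\sigma^4+M^2\Big(d+\log\frac1{\lambda\eta}\Big)\Big]\le c_0\lambda.$$

The step size condition involves neither $n$ nor a target accuracy.

Let $P_{\mathbf z}$ be the transition kernel of (1.1). Let $P$ be the one-pass kernel, in which the minibatch is drawn from $\mathcal D^b$. We will show that $P$ has an invariant probability measure $\pi$, and that the Poisson equations
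$$\mu_0:=\pi,\qquad\mu_r(I-P)=\mu_{r-1}(P_{\mathbf z}-P),\qquad\mu_r(1)=0\quad(r\ge1)\tag{2.2}$$
have unique solutions with densities in $L^2(\rho)$. The *modified stationary measure* is
$$\pi^N_{\mathbf z}:=\mu_0+\mu_1+\dots+\mu_N.$$

We measure errors by $\mathsf d(\mu,\mu'):=\sup_g|\mu(g)-\mu'(g)|$. The supremum is over all $g$ such that either $|g|\le1$ or $g$ is $\sqrt{\beta\lambda}$-Lipschitz. Thus $\mathsf d$ controls both the total variation and the Wasserstein distance.

The upper bounds hold in each of the following two regimes, with $C$ large enough and $c$ small enough.

- **(P)** $\ n\ge C\kappa(D+\log\kappa)$ and $\lambda\eta k\le e^{cn/\kappa}$.
- **(LS)** $\ $Inequality (2.1) holds, $n\ge C\kappa\log\kappa$, and $k$ is arbitrary.

**Theorem 2.4 (Approximation of SGLD).** *Let Assumptions 2.1–2.3 hold, together with (P) or (LS). For every integer $N\ge0$ with $C\kappa(Nb+1)\le n$,*
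$$\Big(\mathbb E\,\mathsf d\big(\operatorname{Law}(X_k\mid\mathbf z),\pi^N_{\mathbf z}\big)^2\Big)^{1/2}\le Ce^{D-\lambda\eta k/4}+\Big(\frac{C\kappa(Nb+1)}n\Big)^{\frac{N+1}2}+e^{-cn/\kappa}.$$

**Theorem 2.5 (Generalization to All Orders).** *Let Assumptions 2.1–2.3 hold, together with (P) or (LS). For every batch size,*
$$|\operatorname{gen}_k|\le\frac{C\sigma^2}{\lambda n}+\frac C\beta e^{D-\lambda\eta k/4}.\tag{2.3}$$
*Moreover, there are numbers $a_1,a_2,\dots$, independent of $n$, $k$ and $\nu$, such that for every $N\ge1$,*
$$\Big|\operatorname{gen}_k-\sum_{j=1}^N\frac{a_j}{n^j}\Big|\le\frac{C_{N,b}}\beta\Big(\frac\kappa n\Big)^{N+1}+\frac C\beta e^{D-\lambda\eta k/4},\tag{2.4}$$
*where $C_{N,b}$ depends only on $N$ and $b$. The leading coefficient is $a_1=b\,\mathbb E\,\psi_z(Y)$. Here $\psi_z$ solves*
$$(I-P)\psi_z=F-f(\cdot,z)-\pi\big(F-f(\cdot,z)\big),\qquad\pi(\psi_z)=0,$$
*and $Y$ is the result of one step from $\pi$ with a fresh minibatch whose first element is $z$.*

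For $f(x,z)=\frac\lambda2|x|^2-\langle z,x\rangle$ with $\mathbb Ez=0$ and $|z|=\sigma$, we have $\psi_z(x)=\langle z,x\rangle/(\lambda\eta)$ and $a_1=\sigma^2/\lambda$. So the first term of (2.3) is optimal up to its universal constant.

The following is immediate from (2.3).

**Corollary 2.6 (Runtime Complexity).** *In either regime, $|\operatorname{gen}_k|\le\epsilon$ as soon as*
$$n\ge\frac{C\sigma^2}{\lambda\epsilon},\qquad k\ge\frac4{\lambda\eta}\Big(D+\log\frac C{\beta\epsilon}\Big).$$

The number of steps is logarithmic in $1/\epsilon$, compared with $\epsilon^{-1/N}\log(1/\epsilon)$ in Li and Gazeau (2021). Our last result shows that the restrictions on time and sample size are real.

**Theorem 2.7 (Sharpness).** *Fix any batch size, and write $k=\lfloor t/\eta\rfloor$.*

*(a) Let $n\ge\kappa\ge3000$. There is a smooth learning problem satisfying Assumptions 2.1 and 2.2, with $F$ convex, $\beta=M=1$, $\lambda=1/11$, $\sigma^2=\lambda\kappa$ and $D\le1$, for which the following holds. For every $t\ge e^{Cn/\kappa}$ and all sufficiently small $\eta$,*
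$$\mathbb P\big(F(X_k)-F_{\mathbf z}(X_k)\ge c\log t\big)\ge0.9,\qquad\operatorname{gen}_k\ge c\log t.$$

*(b) Let $\beta\ge16n$. There is a smooth learning problem with $F(x)=|x|^2/2$, $\lambda=1$ in (2.1), $\sigma=C$ and $D=0$, for which $\operatorname{gen}_k\ge6$ for every large $t$ and all sufficiently small $\eta$.*

In example (a), with $n\ge C\kappa\log\kappa$, the error after burn-in is $O(\kappa/n)$ until time $e^{cn/\kappa}$. It is at least of order $n/\kappa$ from time $e^{Cn/\kappa}$ on. With high probability $e^{-F_{\mathbf z}}$ is not even integrable, so the long period of generalization takes place although no empirical Gibbs measure exists.

## 3 Proof Overview

### 3.1 Construction of $\pi^N_{\mathbf z}$

One step of the population diffusion reduces the variance of a function $g$ by an amount $\mathcal E(g)\ge\lambda\eta\operatorname{Var}_\rho(g)$. Suppose another kernel differs from this one by at most $w\sqrt{\mathcal E(g)}$ in $L^2(\rho)$. It then keeps a spectral gap provided that $w\ll\sqrt{\lambda\eta}$. Under Assumption 2.3 this covers both time discretization and minibatching. Hence $I-P$ can be inverted, and $\eta$ plays no further role.

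At each point $x$, the kernel $P_{\mathbf z}-P$ has a random size $\chi(x)\approx\sqrt{\eta\beta\sigma^2/n}$. The ratio of $\chi$ to $\sqrt{\lambda\eta}$ is $\sqrt{\kappa/n}$, which is our expansion parameter. The term $\mu_r$ is a sum of functions of at most $rb$ samples each. Such a sum cannot concentrate much on the training sets where $\chi$ is large. This gives $\mu_r=O((C\kappa rb/n)^{r/2})$ with no dependence on $d$.

### 3.2 The Life Span

The smallness of $\chi$ is not uniform in $x$. There is a data-dependent bad set on which $\chi$ exceeds a small multiple of $\sqrt{\lambda\eta}$, and its expected $\rho$-measure is at most $2e^{-cn/\kappa}$. We let the chain use fresh data on this set. The modified chain has a spectral gap for every training set, and it agrees with SGLD for an exponentially long time.

Under a Poincaré inequality the bad set can be a trap, as in Theorem 2.7(a). Under a log-Sobolev inequality, smaller sets are left more quickly. The bad set is then harmless, and for most training sets no modification is needed.

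## 4 Discussion

**On the Poincaré Constant.** Every criterion for a good Poincaré or log-Sobolev constant now needs to be checked only for $F$. For example, if $F$ is $m$-strongly convex, then (2.1) holds with $\lambda=m$ (Bakry et al., 2014). We obtain the rate $\sigma^2/(mn)$, familiar for strongly convex losses (Hardt et al., 2016), although each $f(\cdot,z)$ may be non-convex with a non-Lipschitz gradient. If $F$ itself has several deep wells, $\lambda$ is exponentially small and our bounds inherit this.

**On the Dimension.** The dimension enters only through the step size and through $D$. In regime (LS), these affect the number of steps but not the number of samples. In regime (P) we need $n\ge C\kappa D$, and $D$ can be of order $d$ for a cold start. If $F$ is a regularizer $U$ plus a loss with values in $[0,1]$, the initialization $\nu\propto e^{-\beta U}$ has $D\le\beta/2$.

**On the Remaining Gaps.** Li and Gazeau (2021) allow unbounded gradient noise, a deterministic initial point and a wider range of step sizes, so our theorems do not formally contain theirs. We have not determined the constant in the exponent of the life span, or whether the logarithm in $\kappa\log\kappa$ is needed. The example in Theorem 2.7(a) has dimension exponential in $n/\kappa$.

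## 5 Backward Error Analysis in the Sample Size: Proof of Theorem 2.4

Replace $x$ by $\sqrt\beta x$ and $f$ by $\beta f$. This leaves $M,\lambda,\eta,\kappa,D$ and $\mathsf d$ unchanged and multiplies $\operatorname{gen}_k$ by $\beta$. We may therefore take $\beta=1$ in Sections 5 and 6. Set
$$\gamma:=\lambda\eta,\qquad\alpha:=\sigma\sqrt{\eta/2},\qquad\delta:=\sqrt\gamma/16,$$
so that $2\alpha^2=\kappa\gamma$. Assumption 2.3 gives
$$\gamma\le M\eta d\le c_0,\qquad(M\eta)^2\big(d+\log(1/\gamma)\big)\le c_0\gamma,\qquad(\kappa\gamma)^2\le c_0\gamma.\tag{5.1}$$
The constants $C$ below do not depend on $c_0\le1/100$. We take $c_0$ small relative to them.

Write $\|g\|$ for the $L^2(\rho)$ norm and $[g]:=\|g-\rho(g)\|$. For a signed measure, write $\|\mu\|:=\|d\mu/d\rho\|$.

Let $K$ be the time-$\eta$ kernel of the population diffusion $dX=-\nabla F(X)dt+\sqrt2\,dW$. It is self-adjoint on $L^2(\rho)$. Define
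$$\mathcal E(g):=\|g\|^2-\|Kg\|^2=\int\operatorname{Var}_{K(x,\cdot)}(g)\,d\rho(x).$$
The spectral theorem and Assumption 2.2 give
$$\mathcal E(g)\ge(1-e^{-2\gamma})[g]^2\ge\gamma[g]^2,\qquad\mathcal E(g)\ge2\eta\|\nabla Kg\|^2.\tag{5.2}$$

### 5.1 One Step Estimates

For $u\in\mathbb R^d$ put
$$G_ug(x):=\mathbb E\,g\big(x-\eta\nabla F(x)+\sqrt{2\eta}\,(\xi+u)\big).$$
An SGLD step from $x$ with minibatch $\zeta$ corresponds to
$$u=u_\zeta(x):=\sqrt{\eta/2}\,(\nabla F-\nabla F_\zeta)(x),\qquad|u_\zeta|\le\alpha\le1.$$
Let $H:=L^2(\mathbb R^d,dy)$, with norm $|\cdot|$.

**Lemma 5.1 (Comparison with the Diffusion).** *There are vectors $A_x(u)\in H$ for $|u|\le1$, and linear maps $g\mapsto J_xg$ vanishing on constants, such that for $g\in L^2(\rho)$ and almost every $x$,*
$$G_ug(x)-Kg(x)=\langle A_x(u),J_xg\rangle,\qquad\int|J_xg|^2d\rho(x)\le2\mathcal E(g).$$
*Moreover $|A_x(0)|^2\le Cc_0\gamma$, and the first two derivatives of $u\mapsto A_x(u)$ are bounded by $C$.*

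*Proof.* Fix $x$. Let $p_u$, $p_*$ and $\varphi$ be the densities of $G_u(x,\cdot)$, $K(x,\cdot)$ and $\mathcal N(x,2\eta I)$. Let $v:=\sqrt{\eta/2}\,\nabla F(x)$, and define
$$(q,m):=\begin{cases}\big(p_*,\ Kg(x)\big)&\text{if }|v|^2\le12\log(1/\gamma),\\ \big(\gamma\varphi(\cdot)\rho(\cdot)/\rho(x),\ \rho(g)\big)&\text{otherwise.}\end{cases}$$
Set $A_x(u):=(p_u-p_*)/\sqrt q$ and $J_xg:=(g-m)\sqrt q$. The identity in the lemma follows, and
$$\int|J_xg|^2d\rho\le\mathcal E(g)+\gamma[g]^2\le2\mathcal E(g).$$

To bound $A_x$, let $\ell_u(\xi):=\exp(\langle u,\xi\rangle-|u|^2/2)$. Its $i$-th derivative in $u$ along a unit vector $e$ is $\partial^i\ell_u=\ell_uH_i(\langle e,\xi-u\rangle)$, where $H_0=1$, $H_1(s)=s$ and $H_2(s)=s^2-1$. We also note that, by Jensen's inequality in the time variable,
$$\mathbb E\exp\Big(20M^2\int_0^\eta|W_t|^2dt\Big)\le(1-40M^2\eta^2)^{-d/2}\le e^{C(M\eta)^2d}.\tag{5.3}$$

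**Case 1: $|v|^2\le12\log(1/\gamma)$.** Let $Y_t:=x-t\nabla F(x)+\sqrt2W_t$ and $\theta_t:=(\nabla F(Y_t)-\nabla F(x))/\sqrt2$. By Girsanov's theorem, $(p_*/p_0)(Y_\eta)=\mathbb E[Z\mid Y_\eta]$, where
$$Z:=\exp\Big(-\int_0^\eta\theta\,dW-\frac12\int_0^\eta|\theta|^2dt\Big).$$
We have $\int_0^\eta|\theta|^2\le(M\eta)^2|v|^2+2M^2\int_0^\eta|W_t|^2$. For $r\in\{1,2\}$, apply Jensen's inequality, then Cauchy–Schwarz with the exponential supermartingale of $2r\int\theta\,dW$. Together with (5.1) and (5.3), this gives
$$\int\frac{p_0^{r+1}}{p_*^r}\le\mathbb EZ^{-r}\le\Big(\mathbb Ee^{10\int_0^\eta|\theta|^2}\Big)^{1/2}\le e^{C(M\eta)^2(d+|v|^2)}\le1+Cc_0\gamma.$$
The case $r=1$ says that $|A_x(0)|^2\le Cc_0\gamma$.

Next, $p_u=p_0\ell_u(\xi)$, where $\xi$ is standard Gaussian under $p_0$. For $i=1,2$, the case $r=2$ yields
$$|\partial^iA_x(u)|^2\le\big(\mathbb E(\partial^i\ell_u)^4\big)^{1/2}\Big(\int\frac{p_0^3}{p_*^2}\Big)^{1/2}\le C.$$

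**Case 2: $|v|^2>12\log(1/\gamma)$.** Write $y=x+\sqrt{2\eta}\,\xi$. Then $p_u=\varphi\,\ell_{u-v}(\xi)$ and
$$\rho(x)/\rho(y)\le\exp(2\langle v,\xi\rangle+M\eta|\xi|^2).$$
For $i=0,1,2$, Hölder's inequality and $M\eta d\le c_0$ give
$$\int\frac{(\partial^ip_u)^2}q\le\frac{e^{-|u-v|^2}}\gamma\,\mathbb E\Big[H_i(\langle e,\xi-u+v\rangle)^2e^{2\langle u,\xi\rangle+M\eta|\xi|^2}\Big]\le\frac C\gamma e^{-|v|^2/4}.$$

For $p_*$, let $B_t:=x+\sqrt2W_t$. By Girsanov's theorem and Itô's formula, the path law of the diffusion has density
$$\exp\Big(-\frac{F(B_\eta)-F(x)}2+\int_0^\eta\Big(\frac{\Delta F}2-\frac{|\nabla F|^2}4\Big)(B_t)\,dt\Big)$$
with respect to that of $B$. Also $|\nabla F(B_t)|^2\ge\frac12|\nabla F(x)|^2-2M^2|W_t|^2$. Jensen's inequality and (5.3) therefore give
$$\int\frac{p_*^2}q\le\frac1\gamma\,\mathbb E\exp\int_0^\eta\Big(\Delta F-\frac{|\nabla F|^2}2\Big)(B_t)\,dt\le\frac C\gamma e^{-|v|^2/2}.$$
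Both bounds are at most $C\gamma^2\le Cc_0\gamma$, which proves the claims in this case. ∎

Let $\bar A_x$ be the mean of $A_x(u_\zeta(x))$ over $\zeta\sim\mathcal D^b$. Let $\bar A_x+V_x$ be its mean over minibatches drawn from $\mathbf z$. Then
$$(P-K)g(x)=\langle\bar A_x,J_xg\rangle,\qquad(P_{\mathbf z}-P)g(x)=\langle V_x,J_xg\rangle.\tag{5.4}$$
We set $\chi(x):=|V_x|$.

A function $U(\mathbf z)$ with values in a Hilbert space has *degree at most $r$* if it is a sum of square integrable terms, each depending on at most $r$ samples.

**Lemma 5.2 (Sampling Fluctuations).** *For every $x$:*

1. *$|\bar A_x|\le\delta$ and $\chi(x)\le C\alpha$;*
2. *$\mathbb E\exp(c_1n\chi(x)^2/\alpha^2)\le2$ for a universal $c_1>0$;*
3. *if $U$ has degree at most $r$, then $\mathbb E[\chi(x)^2|U|^2]\le C\alpha^2\frac{r+b}n\,\mathbb E|U|^2$.*

*Proof.* We drop $x$ from the notation.

(1) The shift $u_\zeta$ is centered under $\mathcal D^b$. Taylor's formula and (5.1) give $|\bar A|\le|A(0)|+C\alpha^2\le C\sqrt{c_0\gamma}\le\delta$. The bound on $\chi$ holds because $A$ is $C$-Lipschitz.

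(2) Let $N_i$ count the occurrences of index $i$ in a minibatch. Changing $z_i$ moves $u_\zeta$ by at most $2\alpha N_i/b$, so it moves $V$ by at most $C\alpha/n$. Hence the Doob martingale increments $V_i$ of $V$ satisfy $|V_i|\le C\alpha/n$, and $\mathbb E|V-\mathbb EV|^2\le C\alpha^2/n$.

To bound $\mathbb EV$, form $\zeta'$ from $\zeta$ by replacing each occurrence of an index after its first with a fresh sample. Then $\zeta'\sim\mathcal D^b$. The single-sample shifts are independent and centered, so
$$\mathbb E|u_\zeta-u_{\zeta'}|^2\le\frac{\alpha^2}{b^2}\,\mathbb E\sum_iN_i(N_i-1)\le\frac{\alpha^2}n.$$
Thus $|\mathbb EV|$ and $\mathbb E\chi$ are at most $C\alpha/\sqrt n$. The bounded differences inequality for $\chi$ now gives (2).

(3) Let $E_i$ integrate out $z_i$, and let $\|\cdot\|_2$ be the $L^2(\mathcal D^n)$ norm. By the Hoeffding decomposition, a function of degree at most $r$ satisfies
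$$\sum_i\|(I-E_i)U\|_2^2\le r\|U\|_2^2.$$
The function $T:=(V-\mathbb EV)\otimes U$ has degree at most $r+b$. Since $E_iV_i=0$,
$$\begin{aligned}\|T\|_2^2&=\sum_i\mathbb E\langle(I-E_i)T,\,V_i\otimes E_iU\rangle+\sum_i\mathbb E\langle T,\,V_i\otimes(I-E_i)U\rangle\\&\le\frac{C\alpha}{\sqrt n}\big(\sqrt{r+b}+\sqrt r\big)\|T\|_2\|U\|_2.\end{aligned}$$
Adding the contribution of $\mathbb EV$ proves (3). ∎

### 5.2 Energy Estimates

We say that a Markov kernel $Q$ has *deviation* $w$ if $|(Q-K)g(x)|\le w(x)|J_xg|$ for every $g\in L^2(\rho)$ and almost every $x$.

**Lemma 5.3 (Persistence of the Gap).** *Let $Q$ have deviation $w\le1/8$. Suppose that $\|wKg\|^2\le\mathcal E(g)/64$ whenever $\rho(g)=0$. Then*
$$[Q^kg]\le e^{-\gamma k/4}[g],\qquad\sum_{j\ge0}\sqrt{\mathcal E(Q^jg)}\le\frac4{\sqrt\gamma}[g].\tag{5.5}$$
*The hypotheses hold if $w\le2\delta$, and in that case*
$$\|\nu Q^k\|\le2+e^{D-\gamma k/4}.\tag{5.6}$$

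*Proof.* For centered $g$,
$$[Qg]^2\le\|Qg\|^2\le\|Kg\|^2+2\|wKg\|\sqrt{2\mathcal E(g)}+\tfrac1{32}\mathcal E(g)\le[g]^2-\tfrac12\mathcal E(g).$$
With (5.2), this proves the first bound. Writing $s_j:=[Q^jg]$, we also have
$$\sqrt\gamma\,s_j\sqrt{\mathcal E(Q^jg)}\le\mathcal E(Q^jg)\le2(s_j^2-s_{j+1}^2)\le4s_j(s_j-s_{j+1}).$$
The second bound follows by telescoping.

If $w\le2\delta=\sqrt\gamma/8$, the hypotheses follow from (5.2). Since $\rho K=\rho$,
$$\sum_{j\ge0}|\rho(Q^{j+1}g)-\rho(Q^jg)|\le2\delta\sum_{j\ge0}\sqrt{2\mathcal E(Q^jg)}\le[g].\tag{5.7}$$
So $\|\rho Q^k\|\le2$. Finally $|(\nu-\rho)(Q^kg)|\le e^D[Q^kg]$, which gives (5.6). ∎

The kernel $P_{\mathbf z}$ has deviation $\delta+\chi\le C\alpha$. Expanding the square in the same way and using Young's inequality gives, for every training set,
$$\|P_{\mathbf z}g\|^2\le(1+C_1\kappa\gamma)\|g\|^2-\tfrac12\mathcal E(g).\tag{5.8}$$

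### 5.3 The Poisson Hierarchy

The kernel $P$ has deviation $\delta$, so Lemma 5.3 applies to it. By (5.7), the densities of $\rho P^k$ converge weakly in $L^2(\rho)$. The limit is an invariant probability measure $\pi$ with $\|\pi\|\le2$.

By (5.5), the series $R:=\sum_{j\ge0}P^j$ converges on $L^2(\rho)$ modulo constants, and it inverts $I-P$ there. The deterministic operator $S:=JR$ from $L^2(\rho)$ to $L^2(\rho;H)$ has norm at most $6/\sqrt\gamma$.

The unique solution of (2.2) is therefore
$$\mu_{r+1}(g)=\mu_r\big((P_{\mathbf z}-P)Rg\big).\tag{5.9}$$
By (5.4), the densities $m_r:=d\mu_r/d\rho$ satisfy $m_{r+1}=S^*(m_rV)$. In particular, $m_r$ has degree at most $rb$. Summing (2.2) gives
$$\pi^N_{\mathbf z}(P_{\mathbf z}-I)=\mu_N(P_{\mathbf z}-P).\tag{5.10}$$

**Lemma 5.4 (Size of the Correctors).** *Let $\tau:=C_2\kappa(Nb+1)/n$, with $C_2$ a large universal constant. For integers $r,p\ge0$ with $r+p\le N+1$,*
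$$\mathbb E\|(\chi/\delta)^pm_r\|^2\le4\tau^{r+p}.$$

*Proof.* We have $\|m_0\|\le2$ and $\|m_{r+1}\|\le6\gamma^{-1/2}\|\chi m_r\|\le\|(\chi/\delta)m_r\|$. It thus suffices to show that each additional factor $\chi/\delta$ multiplies the expected squared norm by at most $\tau$.

For $r+p\le N$, apply Lemma 5.2(3) to $U=m_r(x)V_x^{\otimes p}$, which has degree at most $Nb$, and integrate over $x$. Since $\alpha^2/\delta^2=128\kappa$, the factor is at most $C\kappa(N+1)b/n$. This is at most $\tau$ when $N\ge1$. When $N=0$, the function $m_0$ is deterministic and Lemma 5.2(2) gives the factor $C\kappa/n$. ∎

From now on assume $\tau\le1/4$, and put
$$\Theta:=\sum_{r=0}^N\|(\chi/\delta)^{N+1-r}m_r\|.$$
Lemma 5.4 yields
$$(\mathbb E\Theta^2)^{1/2}\le(4\tau)^{(N+1)/2},\qquad(\mathbb E\|\pi^N_{\mathbf z}\|^2)^{1/2}\le4.\tag{5.11}$$

**Proposition 5.5.** *In regime (P) or (LS), there is a probability measure $\tilde\nu_k$, depending on $\mathbf z$, such that*
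$$\big(\mathbb E\|\tilde\nu_k-\pi^N_{\mathbf z}\|^2\big)^{1/2}\le5e^{D-\gamma k/4}+(4\tau)^{(N+1)/2},\tag{5.12}$$
$$\big(\mathbb E\,\mathsf d(\nu P_{\mathbf z}^k,\tilde\nu_k)^2\big)^{1/2}\le e^{-cn/\kappa}\big(1+e^{D-\gamma k/4}\big).\tag{5.13}$$

Every test function in the definition of $\mathsf d$ has $[g]\le1$. Hence $\mathsf d(\mu,\mu')\le\|\mu-\mu'\|$ for measures of equal total mass, and the proposition implies Theorem 2.4.

We need one more bound on $\mathsf d$. A Poincaré inequality implies exponential integrability of Lipschitz functions (Bakry et al., 2014, Section 4.4). Thus each test function satisfies $\rho(e^{c|\bar g|})\le C$, where $\bar g:=g-\rho(g)$. For a probability measure $\mu$, Cauchy–Schwarz gives $\mu(e^{c|\bar g|/2})\le C\|\mu\|$. Jensen's inequality then gives $\mu(\bar g^2)\le C(1+\log\|\mu\|)^2$. By Cauchy–Schwarz again, any two probability measures satisfy
$$\mathsf d(\mu,\mu')^2\le C\operatorname{TV}(\mu,\mu')\big(1+\log\|\mu\|+\log\|\mu'\|\big)^2.\tag{5.14}$$

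### 5.4 Proof of Proposition 5.5 in Regime (P)

Define
$$Q(x,\cdot):=\begin{cases}P_{\mathbf z}(x,\cdot)&\text{if }\chi(x)\le\delta,\\ P(x,\cdot)&\text{if }\chi(x)>\delta,\end{cases}\qquad\tilde\nu_k:=\nu Q^k.$$
For every training set, $Q$ has deviation $2\delta$.

**Step 1. The modified chain is close to $\pi^N_{\mathbf z}$.** By (5.10),
$$\pi^N_{\mathbf z}\big((Q-I)g\big)=\mu_N\big((P_{\mathbf z}-P)g\big)-\sum_{r=0}^N\mu_r\big(\mathbf 1_{\chi>\delta}(P_{\mathbf z}-P)g\big).$$
For $r\le N$ we have $\chi\mathbf 1_{\chi>\delta}\le\delta(\chi/\delta)^{N+1-r}$. So, by (5.4), the right side is at most $2\delta\Theta\sqrt{2\mathcal E(g)}$ in absolute value. Now write
$$(\nu Q^k-\pi^N_{\mathbf z})(g)=(\nu-\pi^N_{\mathbf z})(Q^kg)+\sum_{j<k}\pi^N_{\mathbf z}\big((Q-I)Q^jg\big).$$
The measure $\nu-\pi^N_{\mathbf z}$ has total mass zero, so (5.5) gives
$$\|\nu Q^k-\pi^N_{\mathbf z}\|\le\big(e^D+\|\pi^N_{\mathbf z}\|\big)e^{-\gamma k/4}+\Theta.\tag{5.15}$$
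With (5.11), this proves (5.12). This step holds for all $k$ and does not use (P).

**Step 2. The modification is rarely used.** Both $P(x,\cdot)$ and $P_{\mathbf z}(x,\cdot)$ are mixtures of the Gaussians $G_u(x,\cdot)$ with $|u|\le\alpha$. By joint convexity, their relative entropy is at most $2\alpha^2=\kappa\gamma$. The chain rule, Cauchy–Schwarz and (5.6) give
$$\operatorname{KL}(\nu Q^k\,\|\,\nu P_{\mathbf z}^k)\le\kappa\gamma\sum_{j<k}(\nu Q^j)(\chi>\delta)\le3\kappa\gamma k\,e^D\rho(\chi>\delta)^{1/2}.$$
Lemma 5.2(2) gives $\mathbb E\,\rho(\chi>\delta)\le2e^{-c_1n/(128\kappa)}$. By (5.8) and duality, $\log\|\nu P_{\mathbf z}^k\|\le D+C\kappa\gamma k$. Pinsker's inequality and (5.14) now yield, for a universal $c_2>0$,
$$\mathbb E\,\mathsf d(\nu P_{\mathbf z}^k,\nu Q^k)^2\le C(1+D+\kappa\gamma k)^3e^De^{-c_2n/\kappa}.$$
Take $c\le c_2/6$ in (P), and take $C$ there large. The right side is then at most $e^{-2cn/\kappa}$, which proves (5.13). ∎

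### 5.5 Proof of Proposition 5.5 in Regime (LS)

By (2.1) and (5.2),
$$\operatorname{Ent}_\rho\big((Kg)^2\big)\le\mathcal E(g)/\gamma.\tag{5.16}$$

**Step 1. Most training sets have a spectral gap.** Let $\Omega$ be the event that $\rho(e^{4\chi^2/\delta^2})\le e$. Put $p:=c_1n/(512\kappa)\ge1$. By Jensen's inequality and Lemma 5.2(2),
$$\mathbb E\big[\rho(e^{4\chi^2/\delta^2})^p\big]\le\mathbb E\,\rho(e^{c_1n\chi^2/\alpha^2})\le2.$$
Hence $\mathbb P(\Omega^c)\le2e^{-p}$.

On $\Omega$, the variational formula for entropy gives, for centered $g$,
$$\frac4{\delta^2}\|\chi Kg\|^2\le\operatorname{Ent}_\rho\big((Kg)^2\big)+\|Kg\|^2\le\frac2\gamma\mathcal E(g).$$
Thus $\|\chi Kg\|$ and $\|\delta Kg\|$ are both at most $\sqrt{\mathcal E(g)}/16$. Also $\delta+\chi\le C\alpha\le1/8$ by (5.1). So Lemma 5.3 gives (5.5) for $P_{\mathbf z}$ itself.

Step 1 of Section 5.4, without the indicator terms, now proves (5.15) on $\Omega$ with $P_{\mathbf z}$ in place of $Q$. Define $\tilde\nu_k:=\nu P_{\mathbf z}^k$ on $\Omega$ and $\tilde\nu_k:=\nu Q^k$ on $\Omega^c$. Then (5.12) holds.

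**Step 2. A bound for the other training sets.** We claim that for every $\mathbf z$,
$$\|\nu P_{\mathbf z}^k\|\le\max\{e^{D-\gamma k/4},e^{C\kappa}\}.\tag{5.17}$$
Let $h$ and $h'$ be the densities with respect to $\rho$ at two consecutive steps. Then
$$\|h'\|^2=\rho(h\,P_{\mathbf z}h')\le\|h\|\,\|P_{\mathbf z}h'\|.$$
If $\mathcal E(h')\ge2(C_1+1)\kappa\gamma\|h'\|^2$, then (5.8) gives $\|h'\|\le e^{-\gamma/4}\|h\|$.

Otherwise, since $\kappa\gamma\le c_0$, the probability density $\tilde h:=Kh'$ satisfies $\|\tilde h\|^2\ge\|h'\|^2/2$. Jensen's inequality under the measure $\tilde h^2\rho/\|\tilde h\|^2$, followed by (5.16), gives
$$\|\tilde h\|^2\log\|\tilde h\|^2\le\operatorname{Ent}_\rho(\tilde h^2)\le C\kappa\|\tilde h\|^2.$$
So $\|h'\|\le e^{C\kappa}$ in this case. Induction on $k$ proves (5.17).

Combining (5.6), (5.14) and (5.17),
$$\mathbb E\,\mathsf d(\nu P_{\mathbf z}^k,\tilde\nu_k)^2\le C\,\mathbb P(\Omega^c)\big(\kappa+e^{D-\gamma k/4}\big)^2.$$
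Since $n\ge C\kappa\log\kappa$, this implies (5.13). The proofs of Proposition 5.5 and Theorem 2.4 are complete. ∎

## 6 Generalization Error: Proof of Theorem 2.5

Let $\phi_{\mathbf z}:=F-F_{\mathbf z}$. It is $\sigma$-Lipschitz, so $\phi_{\mathbf z}/\sqrt\kappa$ is a test function for $\mathsf d$. It is also an average of $n$ independent centered functions, each of $\rho$-variance at most $\kappa$. Hence $\mathbb E\big([\phi_{\mathbf z}]^2\big)\le\kappa/n$.

Put $\Gamma_r(n):=\mathbb E\,\mu_r(\phi_{\mathbf z})$. Since $\pi$ does not depend on the data, $\Gamma_0=0$. Apply Proposition 5.5 and Cauchy–Schwarz, and absorb the factor $\sqrt\kappa$ into the exponential using $n\ge C\kappa\log\kappa$. For $n\ge C\kappa(Nb+1)$ we obtain
$$\Big|\operatorname{gen}_k-\sum_{r=1}^N\Gamma_r(n)\Big|\le\sqrt{\frac\kappa n}\Big(\frac{C\kappa(Nb+1)}n\Big)^{\frac{N+1}2}+e^{-cn/\kappa}+Ce^{D-\gamma k/4}.\tag{6.1}$$
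The case $N=0$ is (2.3).

For the expansion, let $P_\zeta$ be the kernel of one step with a fixed minibatch $\zeta$. By (5.9), $\mu_r(\phi_{\mathbf z})$ is the average of
$$\pi\Big((P_{\zeta_1}-P)R\cdots(P_{\zeta_r}-P)R\,\big(F-f(\cdot,z_{i_0})\big)\Big)\tag{6.2}$$
over all $n^{rb+1}$ choices of the index $i_0$ and the indices in $\zeta_1,\dots,\zeta_r$. Each factor $(P_\zeta-P)R$ has norm at most $C\alpha/\sqrt\gamma\le C\sqrt\kappa$. So (6.2) is bounded by $(C\kappa)^{(r+1)/2}$.

The expectation of (6.2) depends only on which indices coincide. A pattern with $l$ distinct indices occurs $n(n-1)\cdots(n-l+1)$ times. Therefore $\Gamma_r$ is a polynomial in $1/n$ whose coefficients are bounded by $C_{r,b}\,\kappa^{(r+1)/2}$.

For $r\ge1$, Lemma 5.4 gives $\Gamma_r(n)=O(n^{-(r+1)/2})$ as $n\to\infty$. So $n^{-j}$ can occur in $\Gamma_r$ only if $r\le2j-1$. Define $a_j$ as the coefficient of $n^{-j}$ in $\Gamma_1+\dots+\Gamma_{2j-1}$. Then $|a_j|\le C_{j,b}\,\kappa^j$.

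Now use (6.1) with $2N$ in place of $N$, and discard the powers of $1/n$ above $N$. This proves (2.4) for $n\ge C\kappa(2Nb+1)$. For smaller $n$, it follows from (2.3) and the bounds on $a_j$ after enlarging $C_{N,b}$.

Finally, take $r=1$. The expectation of (6.2) vanishes unless $i_0$ occurs in the minibatch. The patterns in which this is the only coincidence have total probability $b/n+O(n^{-2})$. The other contributing patterns have probability $O(n^{-2})$. Since $R(F-f(\cdot,z))=\psi_z$ modulo constants and $\pi(P\psi_z)=0$, we get $a_1=b\,\mathbb E\,\psi_z(Y)$. ∎

## 7 Sharpness: Proof of Theorem 2.7

In both examples there are finitely many training sets, the gradients are globally Lipschitz, and $\phi:=F-F_{\mathbf z}$ is Lipschitz. Let $X(t)$ solve
$$dX=-\nabla F_{\mathbf z}(X)\,dt+\sqrt{2/\beta}\,dW,\qquad X(0)\sim\nu.$$
For fixed $t$, synchronous coupling and Grönwall's inequality show that $X_{\lfloor t/\eta\rfloor}\to X(t)$ in mean square as $\eta\to0$. It therefore suffices to prove the bounds for $X(t)$ with strict inequalities.

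### 7.1 Proof of Part (a)

**Step 1. The example.** Let $\sigma^2:=\kappa/11$, so that $\sigma\ge16$. Put
$$q:=n/\sigma^2\ge1,\qquad d:=\lceil e^{300q}\rceil,\qquad r_0:=1+\log d,\qquad F(x):=\sum_{j=1}^d\sqrt{1+x_j^2}.$$
Then $F$ is convex and $M=1$. The measure $\frac12e^{-|s|}ds$ has Poincaré constant $4$, and $0\le\sqrt{1+s^2}-|s|\le1$. Bounded perturbation and tensorization give Assumption 2.2 with $\lambda=1/11<1/(4e)$. The same comparison gives, for $r\ge0$,
$$\rho(x_j>r)\ge\frac{e^{-r}}{2e},\qquad\rho\big(\max_jx_j>r_0+r\big)\le\frac{e^{-r}}2.\tag{7.1}$$

Fix a smooth function $\vartheta$ that vanishes on $(-\infty,0]$, with $0\le\vartheta'\le1$ and $\vartheta'=1$ on $[1,\infty)$. Let $z$ be uniform on $\{\pm1\}^d$, and set
$$w_j(x):=\vartheta\Big(x_j-\log\Big(e^{r_0}+\sum_{l\ne j}e^{x_l}\Big)\Big),\qquad f(x,z):=F(x)-\frac\sigma2\sum_{j=1}^dz^{(j)}w_j(x).$$
At each point, the argument of $\vartheta$ is positive for at most one $j$. Also $|\nabla w_j|\le\sqrt2$. So Assumption 2.1 holds.

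Let $\nu$ be $\rho$ conditioned on $\max_jx_j\le r_0$. Then $d\nu/d\rho\le2$, so $D\le1$. All the $w_j$ vanish on the support of $\nu$.

**Step 2. A typical training set.** We have $\phi=\sum_j\omega_jw_j$ with independent weights $\omega_j:=\frac\sigma{2n}\sum_iz_i^{(j)}$. Hoeffding's inequality gives $\mathbb P(|\omega_j|>13)\le2e^{-338q}$.

In the other direction, an average of $n$ uniform signs is at least $s$ with probability at least $e^{-9s^2n/2}$, provided $0<s\le1/2$ and $s^2n\ge6$ (Klein and Young, 2015). Taking $s=8/\sigma$ gives $\mathbb P(\omega_j\ge4)\ge e^{-288q}$.

Consequently, with probability at least $0.99$,
$$\max_j|\omega_j|\le13\qquad\text{and}\qquad\omega_{j_*}\ge4\ \text{ for some }j_*.$$
Fix such a training set, and let $L\ge0$. By (7.1),
$$|\nabla\phi|\le19,\qquad\rho(\phi<-26L)\le e^{-2L}.\tag{7.2}$$
If $x_l\le r_0$ for all $l\ne j_*$ and $x_{j_*}>r_0+\log d+1+L/4$, then $\phi(x)\ge L$. Hence
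$$\rho(\phi\ge L)\ge\frac{e^{-L/4}}{4e^3d^2}\ge e^{-L/2}\qquad\text{for }L\ge L_0:=4\log(4e^3d^2).\tag{7.3}$$
Here $2400\le L_0\le Cn/\kappa$. Letting $L\to\infty$ in (7.3) also shows that $e^{-F_{\mathbf z}}$ is not integrable.

**Step 3. Escape.** Let $t\ge e^{28L_0}$ and $L:=(\log t)/28$. The empirical diffusion is symmetric with respect to the σ-finite measure $\varrho:=e^\phi\rho$. Let $h_t$ be the density of $X(t)$ with respect to $\varrho$. Since $h_0\le2$, the Markov property and the spectral theorem give
$$0\le h_t\le2,\qquad\int h_t\,d\varrho=1,\qquad\int|\nabla h_t|^2d\varrho\le\frac1t.$$

Set $g:=h_t\min\{1,e^{\phi+26L}\}$. By the population Poincaré inequality and (7.2),
$$[g]^2\le11\Big(\frac{2e^{26L}}t+8\cdot19^2e^{-2L}\Big)\le200^2e^{-2L}.$$
Let $E:=\{\phi\ge L\}$. Then $\int_Eg\,d\rho\le e^{-L}$, so (7.3) gives
$$\rho(g)\le\frac{\int_Eg\,d\rho}{\rho(E)}+\frac{[g]}{\sqrt{\rho(E)}}\le201e^{-L/2}.$$
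Since $g=h_t$ wherever $\phi\ge-26L$,
$$\mathbb P\big(\phi(X(t))\le L/4\mid\mathbf z\big)\le e^{L/4}\rho(g)+2e^{-26L}<0.01.$$
Thus $\phi(X(t))>L/4$ with overall probability greater than $0.98$.

For every training set, $h_t\le2$ shows that the negative part of $\phi(X(t))$ has mean at most $2\sup_{s\ge0}se^{-s}<1$. Therefore $\mathbb E\,\phi(X(t))>0.98L/4-1>L/8$. Both claims follow. ∎

### 7.2 Proof of Part (b)

Let $d:=n+1$. By a volume comparison, the ball of radius $4$ contains points $y_1,\dots,y_{2^d}$ at mutual distance at least $2$. Let $\vartheta:\mathbb R^d\to[0,1]$ be a radial bump with a fixed smooth profile, supported in the open unit ball and equal to $1$ for $|x|\le1/2$. For $z$ uniform on $\{\pm1\}^{2^d}$, put
$$f(x,z):=\tfrac12|x|^2-20\sum_jz^{(j)}\vartheta(x-y_j).$$
Then $\sigma$ is universal, and $\rho=\mathcal N(0,I/\beta)$ satisfies (2.1) with $\lambda=1$. Take $\nu=\rho$. As $t\to\infty$, $\mathbb E\,\phi(X(t))\to\mathbb E\,\rho_{\mathbf z}(\phi)$.

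With probability at least $1-e^{-2}$, some $j$ has $z_i^{(j)}=1$ for every $i$. Then $\phi=20$ on the ball of radius $1/2$ around $y_j$. Since $\beta\ge8d$, this ball has $\rho$-measure at least
$$e^{-\beta|y_j|^2/2}\rho(|x|\le1/2)\ge\tfrac12e^{-8\beta}.$$
Nonnegativity of $\operatorname{KL}(\rho_{\mathbf z}\|\rho)$ now gives
$$\rho_{\mathbf z}(\phi)\ge\beta^{-1}\log\rho(e^{\beta\phi})\ge11.$$
For the remaining training sets, $\phi\ge-20$. Hence $\mathbb E\,\rho_{\mathbf z}(\phi)\ge11(1-e^{-2})-20e^{-2}>6$. ∎
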